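\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\op}{\mathrm{op}}
\def\etal{\emph{et al}.}
\begin{document}

\title{Limiting the Critic to a Spectral RKHS of Bounded Bandwidth and Curvature: Quasi-Polynomial Estimation of Mutual Information for Strongly Log-Concave Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of the standard variational estimates of mutual information (MI) is exponential in the MI. Sreekar, Tiwari and Namboodiri proposed to reduce it by limiting the critic to a reproducing kernel Hilbert space (RKHS) with a learned spectral kernel, but their error bounds remain exponential. We prove that for strongly log-concave data such a restriction removes the exponential cost, provided that a different estimator is used. Let $(X,Y)\in\R^d\times\R^d$ be $1$-strongly log-concave. Suppose that its optimal critic equals, up to arbitrary functions of $x$ alone and of $y$ alone, a spectral critic with norm at most $B$, bandwidth $R$ and Hessian bounded by $\kappa$. Then $\exp\{(\kappa R\log(Bd/\varepsilon))^{C}\}$ samples suffice to estimate the MI with root mean square error $\varepsilon$, where $C$ is an absolute constant. The MI may be of order $d$, the critic may have any number of unknown frequencies, and the marginals need not be smooth. Three lower bounds complement this result. Within the class, $d^{\Omega(\log d)}$ samples are necessary. Without the restriction on the critic, $\exp(\Omega(d^{1/7}))$ are necessary, and without log-concavity, $\exp(\Omega(d))$. The guarantee concerns sample size only, and we make no claim of computational efficiency.
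\end{abstract}

\section{Introduction}
Let $Z=(X,Y)$ have law $P$ and marginals $\mu$ and $\nu$. Its mutual information (MI) is
\begin{equation*}
I(X;Y)=I(P)=\E_P f^*,\qquad f^*=\log\frac{dP}{d(\mu\otimes\nu)} .
\end{equation*}
In representation learning and related fields this number has to be estimated from samples. Variational estimators \cite{nwj,mine,poole} do so by training a \emph{critic} that approximates $f^*$. They work poorly when the MI is large. Even at the optimal critic, the variance of the usual estimates with $n$ negative samples is at least of order $(e^{I}-1)/n$ \cite{song}. Moreover, no distribution-free lower confidence bound can exceed $2\log n+O(1)$ \cite{mcallester}.

Sreekar \etal~\cite{source} attributed the high variance to the complexity of the critic. They limited it to an RKHS whose kernel is learned in the Fourier domain, and observed more stable estimates at up to $20$ nats. Their generalization bounds contain a factor $e^M$, where $M$ is a uniform bound on the critic, and capturing $I$ nats requires $M\ge I/2$. The bounds are therefore still exponential in the MI. This leaves the underlying question open. If the critic is limited and the marginals are unknown, can a large MI be estimated from far fewer than exponentially many samples?

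We show that it can when the data are strongly log-concave and the critic has bounded bandwidth and bounded Hessian. The sample size is then quasi-polynomial in the dimension $d$, in the accuracy and in the norm $B$ of the critic (Theorem~\ref{th:main}). In particular, the factor $e^{O(B)}$ in the bounds of \cite{source} becomes $\exp(\log^{O(1)}B)$. The cost of learning the kernel is included, and the width of the critic plays no role. If $B$ is polynomial in $d$ and $I$ is of order $d$, then $\exp(\log^{O(1)}I)$ samples give constant accuracy.

The restriction on the critic is responsible for the gain. Without it, $\exp(\Omega(d^{1/7}))$ samples are needed even for well-conditioned log-concave laws. The gain is also specific to MI: within our class, estimating the entropy of $X$ needs $\exp(\Omega(d^{1/7}))$ samples. Finally, log-concavity cannot simply be dropped, and a polynomial bound is impossible (Theorem~\ref{th:lower}).

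The main new step is a rigidity theorem. If a strongly log-concave pair is coupled through a sufficiently weak spectral critic, then its moments of polylogarithmic degree determine its MI almost exactly (Theorem~\ref{th:rigid}). Conditioning on a noisy copy of the data makes every critic in our class weak.

Section~\ref{related} reviews earlier work, and Section~\ref{prelim} defines the setting. Section~\ref{theory} states the results and describes the estimator, and Section~\ref{examples} gives examples. The proofs are in the Appendix.

\section{Related Work}\label{related}
\subsection{Mutual Information Estimation}
RKHS critics go back to Nguyen \etal~\cite{nwj}, and Gaussian kernels were used in \cite{ahuja,ghimire}. The critic of \cite{source} comes from Automated Spectral Kernel Learning (ASKL) \cite{askl}. Sreekumar and Goldfeld \cite{sreekumar} proved parametric rates for shallow neural critics, with constants exponential in the size of the critic.

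Optimizing a critic over functions of $x$ alone and of $y$ alone is an entropic optimal transport problem. The sample bounds for that problem in \cite{mena,rigollet} are exponential in the dimension or in the range of the cost. Diffusion-based estimators \cite{kong,minde} avoid negative samples through the I-MMSE identity \cite{guo}. We use this identity only down to an inverse polylogarithmic noise level. Smaller noise would expose the roughness of the marginals, and Theorem~\ref{th:rigid} replaces that part of the integral. We know of no earlier subexponential guarantee for MI of order $d$ that allows unknown nonsmooth marginals together with an unknown nonlinear critic.

\subsection{Log-Concave Measures}
Conditioning on a Gaussian observation is Eldan's stochastic localization \cite{eldan}. Bizeul and Klartag \cite{bk} studied polynomial regression under log-concave laws. The Gaussian rate of polynomial approximation for strongly log-concave laws is proved in \cite{bizeul}; see also \cite[App.~H]{score}. It rests on the heat flow analysis of Klartag and Putterman \cite{kp}. Our Lemma~\ref{lem:heat} belongs to that line of work and is not new. The contraction argument in Appendix~\ref{app:rigid} is similar in spirit to the Kirkwood--Salsburg equations \cite{ruelle}. Our lower bounds use the classical method of two priors, which Eldan \cite{eldanvol} applied to the volume of convex bodies. Part (c) of Theorem~\ref{th:lower} adapts the birthday argument of \cite{mcallester}.

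\section{Preliminary}\label{prelim}
Throughout, $z=(x,y)\in\R^{2d}$, and $C$ denotes an absolute constant that may change from line to line. For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries. A density $p$ is \emph{$\alpha$-strongly log-concave} ($\alpha$-SLC) if $p(z)e^{\alpha|z|^2/2}$ is log-concave. It may vanish outside a convex set.

\subsection{Variational Lower Bounds}
We call $c$ an \emph{interaction} of $P$ if $P$ has a density of the form $e^{c(x,y)-V_1(x)-V_2(y)}$. Equivalently, $f^*=c+a(x)+b(y)$ for some functions $a,b$. For $c$ of at most quadratic growth and marginals with finite second moments, put
\begin{equation}\label{eq:W}
W_c(\mu,\nu)=\max_{\pi}\ \{\E_\pi c-I(\pi)\},
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The maximizer is unique and has the form $e^{c+a(x)+b(y)}\mu\otimes\nu$ with $a,b$ integrable. Conversely, any coupling of this form is the maximizer \cite[Sec.~4]{nutz}. Hence
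\begin{equation}\label{eq:var}
I(P)\ge \E_Pc-W_c(\mu,\nu),\quad\text{with equality if $c$ is an interaction of $P$.}
\end{equation}
This is the Donsker--Varadhan bound after optimizing over $a$ and $b$. If $P$ is $1$-SLC and has an interaction with $\|\nabla^2c\|_\op\le\kappa$, then Taylor expansion at the mean gives
\begin{equation}\label{eq:size}
I(P)\le\E_Pc-\E_{\mu\otimes\nu}c\le2\kappa d .
\end{equation}

\subsection{Spectral Critics}
Let $\mathcal C(B,R)$ be the set of functions
\begin{equation*}
c(z)=x^\top My+\int\cos(\omega^\top z+b)\,d\varsigma(\omega,b),
\qquad \|M\|_\op+\int e^{|\omega|^2/R^2}\,d|\varsigma|\le B,
\end{equation*}
where $M$ is a matrix and $\varsigma$ is a signed measure. We call $B$ the norm and $R$ the bandwidth. The ASKL critic is
\begin{equation*}
\frac1{\sqrt{2D}}\sum_{j=1}^Dw_j\big[\cos(\omega_j^\top z+b_j)+\cos(\omega_j'^\top z+b_j')\big].
\end{equation*}
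If its frequencies have length at most $R$, it lies in $\mathcal C(4\|w\|_2,R)$ for every $D$. By the Cauchy--Schwarz inequality, a function $c$ in the RKHS $\mathcal H$ of the Gaussian kernel $\exp(-R^2|z-z'|^2/(16d))$ lies in $\mathcal C(2\|c\|_{\mathcal H},R)$.

Let $\mathcal P(d,B,R,\kappa)$ be the set of $1$-SLC laws on $\R^{2d}$ that have an interaction $c\in\mathcal C(B,R)$ with $\sup_z\|\nabla^2c(z)\|_\op\le\kappa$. No smoothness is required of $V_1$ or $V_2$. The Hessian condition is automatic when $\mathrm{Id}\preceq-\nabla^2\log p\preceq\kappa\,\mathrm{Id}$. In that case it holds for the interaction $c(x,y)-c(x,0)-c(0,y)$, which lies in $\mathcal C(3B,R)$.

\section{Theory \& Our Approach}\label{theory}
An estimator receives $n$ independent samples from $P$ and the parameters $d,B,R,\kappa,\varepsilon$. It may be randomized.

\subsection{Theoretical Guarantees}
\begin{theorem}[Quasi-polynomial sample complexity]\label{th:main}
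There is an absolute constant $C$ with the following property. For all $d,B\ge2$, $R,\kappa\ge1$ and $0<\varepsilon\le1$, there is an estimator $\hat I$ that uses
\begin{equation*}
n\le\exp\big\{\big(\kappa R\log(Bd/\varepsilon)\big)^{C}\big\}
\end{equation*}
samples and satisfies $\E(\hat I-I(P))^2\le\varepsilon^2$ for every $P\in\mathcal P(d,B,R,\kappa)$.
\end{theorem}

The theorem bounds the bias and the variance together. The sample size remains quasi-polynomial when $R$ and $\kappa$ are polylogarithmic in $d$ and $B$ is quasi-polynomial.

The proof rests on the next result. For an integer $K$, put $\delta=K^{-30}$. Call $c$ \emph{weak} if $c\in\mathcal C(2^K,\delta)$ and
\begin{equation}\label{eq:weak}
\|\nabla^l\partial_vc(z)\|\le l!\,\delta^l\qquad\text{for all $l\ge1$, all $z$ and all unit vectors $v$.}
\end{equation}
Let $\mathcal W$ be the set of $1$-SLC laws on $\R^{2d}$ that have a weak interaction. Both $\mathcal W$ and $\mathcal P(d,B,R,\kappa)$ are invariant under translations.

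\begin{theorem}[Moments determine the MI]\label{th:rigid}
Let $K$ exceed an absolute constant, and let $d\le2^K$. Suppose that $\pi,\pi'\in\mathcal W$ have means of length at most $1$, and that their moments of degree at most $4K^2$ differ by at most $e^{-K^4}$. Then $|I(\pi)-I(\pi')|\le K^{-K}$.
\end{theorem}

A weak interaction need not give a small MI. With $K$ of order $\log d$, the MI can be as large as $d/\log^{O(1)}d$.

\begin{theorem}[Lower bounds]\label{th:lower}
There are absolute constants $\beta,\gamma>0$ such that the following holds for large $d$, with $c_0(z)=\beta\sum_{i=1}^d\sin x_i\sin y_i$. Estimating the MI with root mean square error at most $1/10$ requires at least
\begin{itemize}
\item[(a)] $d^{\gamma\log d}$ samples over the laws in $\mathcal P(d,d,1,1)$ with interaction $c_0$;
\item[(b)] $\exp(\gamma d^{1/7})$ samples over all densities with $\mathrm{Id}\preceq-\nabla^2\log p\preceq3\,\mathrm{Id}$;
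\item[(c)] $e^{\gamma d}$ samples over all laws $e^{c_0}\alpha_1\otimes\alpha_2$, where $\alpha_1,\alpha_2$ are arbitrary finitely supported measures.
\end{itemize}
The bound in (b) also holds for estimating the differential entropy of $X$ over $\mathcal P(d,d,1,1)$.
\end{theorem}

\subsection{Estimation Methodology}\label{method}
Let $C_0$ be a large absolute constant, and put
\begin{equation}\label{eq:K}
K=\lceil C_0\kappa R\log(Bd/\varepsilon)\rceil,\qquad\lambda=K^{33}.
\end{equation}
Then $\kappa,R\le K$ and $1000\,Bd/\varepsilon\le2^K$. Let $U_t=\sqrt t\,Z+\zeta$, where $\zeta$ is an independent standard Gaussian vector, and let $U=U_{\lambda^2}$. The estimator can simulate these variables from its samples. By the chain rule,
\begin{equation*}
I(X;Y)=I(X;Y|U)+I(Z;U)-I(X;U|Y)-I(Y;U|X).
\end{equation*}
Write $\mmse(T|\Theta)=\E|T-\E[T|\Theta]|^2$. The identity $\frac{d}{dt}I(Z;U_t)=\frac12\mmse(Z|U_t)$ of \cite{guo} and its conditional versions give
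\begin{equation}\label{eq:split}
I(X;Y)=I(X;Y|U)+\frac12\int_0^{\lambda^2}\big[\mmse(Z|U_t)-\mmse(X|U_t,Y)-\mmse(Y|U_t,X)\big]\,dt .
\end{equation}
After centering the data, the estimator takes three steps.
\begin{enumerate}
\item It estimates the integral in \eqref{eq:split} by polynomial least squares on a grid of values of $t$.
\item It estimates the conditional moments of $\lambda Z$ given $U=u$, up to degree $4K^2$, again by polynomial least squares.
\item It lets $\iota(u)$ be the infimum of $I(\pi')$ over the laws $\pi'\in\mathcal W$ whose moments differ from these estimates by less than $e^{-2K^4}$. If there is no such law, $\iota(u)=d$. It estimates $I(X;Y|U)$ by averaging $\iota(U)$ over fresh samples.
\end{enumerate}
The estimator uses no negative samples and never averages the exponential of a critic over the data.

\section{Examples}\label{examples}
The first benchmark of \cite{source} consists of $d$ independent pairs of standard Gaussians with correlation $\rho$. After division by $\sqrt2$, it belongs to our class with $R=1$ and $B=\kappa=2/(1-\rho^2)$. Its MI is $-\frac d2\log(1-\rho^2)$.

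For a nonparametric family, take any ASKL critic $c$ with $\|w\|_2\le d^{10}$, frequencies of length at most $R$ and $\|\nabla^2c\|_\op\le1$. For arbitrary log-concave functions $g_1,g_2$, consider the density proportional to
\begin{equation*}
e^{c(x,y)-|x|^2-|y|^2}g_1(x)g_2(y).
\end{equation*}
The functions $g_i$ may, for instance, be indicators of unknown convex bodies. For fixed $R$ and $\varepsilon$, Theorem~\ref{th:main} covers all these laws with $\exp(\log^{O(1)}d)$ samples.

The cubed Gaussian benchmark of \cite{source} is not log-concave, so our theorem does not apply to it.

\section{Conclusion}
For strongly log-concave data, limiting the critic to a spectral class of polynomial norm, bounded bandwidth and bounded curvature reduces the sample complexity of MI estimation from at least $\exp(d^{\Omega(1)})$ to quasi-polynomial. The number of samples cannot be made polynomial. Our exponent $C$ is large, and we have not optimized it. Its true value, and the existence of a practical estimator with the same guarantee, remain open.

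\appendices
\section{Derivative Bounds}\label{app:tools}
We write $\|F\|_q$ for the $L^q$ norm of $\|F\|$, and use the following facts.
\begin{itemize}
\item[(F1)] Marginals and conditional laws of an $\alpha$-SLC law are $\alpha$-SLC. Such a law satisfies the Poincar\'e inequality $\|F-\E F\|_2\le\alpha^{-1/2}\|\nabla F\|_2$ \cite{bl}.
\item[(F2)] For $q\ge2$ and tensor-valued $F$, it also satisfies $\|F-\E F\|_q\le q\alpha^{-1/2}\|\nabla F\|_q$. To see this, put $G=F-\E F$. Then (F1) for $\|G\|^{q/2}$ and H\"older's inequality give $\|G\|_q^2\le\|G\|_2^2+\frac{q^2}{4\alpha}\|\nabla G\|_q^2$.
\item[(F3)] Under a log-concave law, a polynomial $g$ of degree $m$ satisfies $\|g\|_q\le(Cq)^m\|g\|_2$ for $q\ge2$; see \cite{cw} or \cite[Prop.~2.3]{bk}. Minkowski's inequality extends this to tensor-valued polynomials.
\end{itemize}

Consider a family $\pi_\theta(dy)\propto e^{\ell(\theta,y)}\pi(dy)$, and put $H_k=\nabla_\theta^k\pi_\theta/\pi_\theta$. Then $\nabla_\theta^k\E_\theta F=\E_\theta[H_k\otimes F]$, and $\E_\theta H_k=0$ for $k\ge1$. In all our applications the $\theta$-derivatives of $\ell$ grow at most linearly in $y$, which justifies differentiation under the integral.

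\begin{lemma}\label{lem:cond}
Suppose that $\pi_\theta$ is $\alpha$-SLC, and that $\|\nabla_\theta^j\partial_v\ell\|\le\sqrt\alpha\,j!\,\rho^j$ for all $j\ge1$, all $y$ and all unit directions $v$ of the variable $y$. Then, for every $k\ge0$ and tensor-valued $F$,
\begin{equation*}
\|\E_\theta[H_k\otimes F]\|\le k!\,(2\rho)^k\|F\|_{L^2(\pi_\theta)} .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $a_k$ be the supremum of $\|\langle S,H_k\rangle\|_2$ over symmetric tensors $S$ of norm one, so that $a_0=1$. Leibniz's rule gives
\begin{equation}\label{eq:rec}
\partial_vH_k=\sum_{j=1}^k\binom kj\,\mathrm{Sym}\big(\nabla_\theta^j\partial_v\ell\otimes H_{k-j}\big).
\end{equation}
The contraction of $S$ with $H_{k-j}$ in $k-j$ indices has $L^2$ norm at most $a_{k-j}$, as one sees by summing over the free indices. Hence (F1) gives $a_k/k!\le\sum_{j=1}^k\rho^ja_{k-j}/(k-j)!$. By induction, $a_k\le k!(2\rho)^k$. The claim follows by duality for each coordinate of $F$.
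\end{IEEEproof}

For $\ell=\theta^\top y$ and $\theta=0$, the $H_k$ are the Appell polynomials $A_k$ of $\pi$. If $\pi$ is $\alpha$-SLC, the lemma gives
\begin{equation}\label{eq:appell}
\|\E[A_k\otimes F]\|\le k!\,(2/\sqrt\alpha)^k\|F\|_2 .
\end{equation}
Define the polynomial $\mathsf T_mF=\sum_{k\le m}\langle\E\nabla^kF,A_k\rangle/k!$. By \eqref{eq:rec}, $\partial_vA_k=k\,\mathrm{Sym}(v\otimes A_{k-1})$. Therefore $\E\nabla^j(F-\mathsf T_mF)=0$ for $j\le m$, and iterating (F2) gives
\begin{equation}\label{eq:taylor}
\|\nabla^j(F-\mathsf T_mF)\|_q\le(q/\sqrt\alpha)^{m+1-j}\|\nabla^{m+1}F\|_q,\qquad 0\le j\le m .
\end{equation}

The next lemma is the reason that $B$ enters Theorem~\ref{th:main} only through its logarithm.

\begin{lemma}\label{lem:spec}
Let $c\in\mathcal C(B,R)$ satisfy $\|\nabla^2c\|_\op\le\kappa$, and let $K$ be as in \eqref{eq:K}. Then $\|\nabla^l\partial_vc(z)\|\le l!\,K^{3l}$ for all $l\ge1$, all $z$ and all unit $v$.
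\end{lemma}
\begin{IEEEproof}
The case $l=1$ is the hypothesis. For $l\ge2$, put $G(s)=\E\nabla^l\partial_vc(z+\sqrt s\,\zeta)$. Since $|\nabla\partial_vc|\le\kappa$, Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
\begin{equation*}
\|G(s)\|\le\kappa\sqrt{(l-1)!}\;s^{-(l-1)/2}.
\end{equation*}
Gaussian averaging multiplies the frequency $\omega$ by $e^{-s|\omega|^2/2}$, and the bilinear term does not contribute. So $G$ is holomorphic on $|s|\le R^{-2}$, with norm at most $B\sup_rr^{l+1}e^{-r^2/(2R^2)}\le BE_l$, where $E_l=R^{l+1}\sqrt{(l+1)!}$.

Let $s_1=1/(2R^2)$. On $[0,s_1]$, the Taylor polynomial $\bar G$ of degree $K$ is within $2^{-K}BE_l\le E_l$ of $G$. Markov's inequality for polynomials states that $\sup\|\bar G'\|\le(2K^2/s_1)\sup\|\bar G\|$ on this interval. Hence $\|\bar G(0)\|\le2\sup_{[s_0,s_1]}\|\bar G\|$ for $s_0=s_1/(4K^2)$. It follows that
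\begin{equation*}
\|G(0)\|\le2\kappa\sqrt{(l-1)!}\,(3RK)^{l-1}+2E_l\le l!\,K^{3l}.
\end{equation*}
\end{IEEEproof}

\section{Polynomial Regression}\label{app:reg}
Let $X$ have a compactly supported $1$-SLC law, and let $e^{-V_s}$ be the density of $X_s=X+\sqrt s\,\zeta$. Since $\nabla^2V_s=s^{-1}\mathrm{Id}-s^{-2}\mathrm{Cov}(X|X_s)$, its eigenvalues lie in $[1/(1+s),1/s]$. Put $L=\Delta-\nabla V_s\cdot\nabla$. For bounded $g$, the function $G_s(x')=\E[g(X)|X_s=x']$ has bounded derivatives of all orders. This justifies the integrations by parts below, including Bochner's formula
\begin{equation}\label{eq:bochner}
\|LG\|_2^2=\|\nabla^2G\|_2^2+\E\,\nabla^2V_s(\nabla G,\nabla G).
\end{equation}
We include the proof of the following known estimate \cite{kp,bizeul,score} for completeness.

\begin{lemma}\label{lem:heat}
If $g\ne0$ is bounded and orthogonal to all polynomials of degree at most $m$, then $\|G_s\|_2^2\le(1+s)^{-m-1}\|g\|_2^2$.
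\end{lemma}
\begin{IEEEproof}
Let $\psi(s)=\|G_s\|_2^2>0$. From $\partial_sG_s=\frac12\Delta G_s-\nabla V_s\cdot\nabla G_s$ one obtains \cite[Sec.~2]{kp}
\begin{equation*}
\psi'=-\|\nabla G_s\|_2^2,\qquad\psi''=\|\nabla^2G_s\|_2^2+2\,\E\,\nabla^2V_s(\nabla G_s,\nabla G_s).
\end{equation*}
By \eqref{eq:bochner} and $\|\nabla G_s\|_2^2\le\|G_s\|_2\|LG_s\|_2$, we get $\psi''\ge\psi'^2/\psi-\psi'/(1+s)$. This says that $\log\psi$ is a convex function of $\log(1+s)$.

Next, with $\tau=s^{-1/2}$,
\begin{equation*}
G_s(\sqrt s\,y)=\E\big[g(X)e^{\tau X^\top y-\tau^2|X|^2/2}\big]\big/\,\E\big[e^{\tau X^\top y-\tau^2|X|^2/2}\big].
\end{equation*}
The coefficient of $\tau^k$ in the exponential is a polynomial of degree $k$ in $X$, so the numerator vanishes to order $m+1$ at $\tau=0$. If $|X|\le r$, Cauchy's estimate shows that the ratio is $O(\tau^{m+1}e^{2r|y|})$. Hence $\psi(s)=O(s^{-m-1})$ as $s\to\infty$. By convexity, the slope of $\log\psi$ against $\log(1+s)$ is at most $-(m+1)$ everywhere. Finally, $\psi(0+)\le\|g\|_2^2$.
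\end{IEEEproof}

\begin{lemma}\label{lem:jackson}
Let $\mu$ be $1$-SLC in any dimension, and let $J\ge2$ and $\rho\ge1$. Suppose that a smooth scalar function $F$ satisfies $\|\nabla^kF\|_{L^2(\mu)}\le k!\rho^k$ for $0\le k\le J$. Then $F$ is within $C2^{-J}$ in $L^2(\mu)$ of a polynomial of degree at most $C\rho^2J^4$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\mu$ has compact support. Otherwise, restrict it to growing balls and pass to a convergent subsequence of the approximating polynomials.

Let $g$ be the normalized residual of $F$ after projection on the polynomials of degree at most $m$. The approximation error equals $\E[Fg]$. Take $\sqrt s=1/(4\rho J)$ and put $b_k=s^{k/2}\|\nabla^kG_s\|_2$. The law of $X$ given $X_s$ is $(1/s)$-SLC, and its Appell polynomials satisfy $\E[gA_k|X_s]=s^k\nabla^kG_s$. So \eqref{eq:appell} gives $b_k\le2^kk!$. Applying \eqref{eq:taylor} conditionally on $X_s$ gives
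\begin{equation*}
\E[Fg]\le\sum_{k<J}\frac{s^{k/2}}{k!}\|\nabla^kF\|_2\,b_k+(2\sqrt s)^J\|\nabla^JF\|_2\le2\max_{k<J}b_k+2^{-J}.
\end{equation*}

Integration by parts and \eqref{eq:bochner}, applied to the entries of $\nabla^{k-1}G_s$, show that $b_k^2\le b_{k-1}(b_k+b_{k+1})$. Let $\vartheta=1/(128J^4)$. If the maximum of $\vartheta^kk!\,b_k$ over $0\le k\le2J$ were attained at an interior index $k$, this inequality would give $1\le\vartheta k+k/(k+1)$, which is false. So the maximum is attained at an endpoint, and for $k<J$,
\begin{equation*}
b_k\le\vartheta^{-J}b_0+\vartheta^J4^J((2J)!)^2\le\vartheta^{-J}b_0+2^{-J}.
\end{equation*}
By Lemma~\ref{lem:heat}, $b_0\le(\vartheta/2)^J$ once $m\ge C\rho^2J^4$.
\end{IEEEproof}

\begin{lemma}\label{lem:reg}
Let $P\in\mathcal P(d,B,R,\kappa)$ with $|\E Z|\le20\sqrt d$, and let $0\le t\le\lambda^2$. Let $\Theta$ be $U_t$, $(U_t,X)$ or $(U_t,Y)$. Let $T$ be a monomial of degree at most $4K^2$ in those coordinates of $\lambda Z$ that $\Theta$ does not contain. From $\exp(K^C)$ samples one can construct a function $\hat F$ with $|\hat F|\le e^{K^5}$ and
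\begin{equation*}
\E\big(\hat F(\Theta)-\E[T|\Theta]\big)^2\le e^{-K^5},
\end{equation*}
where the expectation is over the samples and an independent $\Theta$.
\end{lemma}
\begin{IEEEproof}
By (F2), $\|T\|_4\le e^{CK^3}$. The law of $(Z,U_t)$ is $\frac1{2+t}$-SLC, hence so is that of $\Theta$. Given $\Theta$, the remaining coordinates of $Z$ have a $1$-SLC law. This family of laws has $\ell=\sqrt t\,u^\top z+c(x,y)$. By Lemma~\ref{lem:spec}, Lemma~\ref{lem:cond} applies with $\rho=\lambda+K^3$. Thus $F=\E[T|\Theta]$ satisfies $\|\nabla^kF\|_2\le k!K^{Ck}\|T\|_2$. After rescaling $\Theta$, Lemma~\ref{lem:jackson} with $J=K^5$ gives a polynomial of degree $m\le K^C$ within $e^{CK^3}2^{-K^5}$ of $F$.

Clip $T$ to $[-L_0,L_0]$, where $L_0=e^{K^5}$. This changes $F$ by at most $\|T\|_4^2/L_0$ in $L^2$. For a response bounded by $L_0$, clipped least squares over a linear space of dimension $D_0$ has expected squared error at most $CL_0^2D_0(1+\log n)/n$ plus eight times the squared approximation error \cite[Thm.~11.3]{gkkw}. Here $D_0\le(3d+1)^m\le\exp(K^C)$, and the claim follows.
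\end{IEEEproof}

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}
Let $c$ be a weak interaction of $\pi$. Let $(\mu,\nu)$ and $(\mu',\nu')$ be the marginals of $\pi$ and $\pi'$. For $0\le t\le1$, let $\pi_t$ and $\pi'_t$ be the maximizers in \eqref{eq:W} for the function $tc$ and these two pairs of marginals. We will prove that
\begin{equation}\label{eq:goal}
|\E_{\pi_t}c-\E_{\pi_t'}c|\le K^{-7K}.
\end{equation}
The conditional cumulants of $Y$ given $X$ nearly solve a system of polynomial equations that depends on the marginals only through their moments. We show that the solution is locally unique, and then follow it from $t=0$ to $t=1$. Steps 1--4 apply equally to the primed objects. Put
\begin{equation*}
\sigma=K^{-10},\qquad q=16K,\qquad\eta=(K^3\delta)^K=K^{-27K}.
\end{equation*}

We work with power series $F=\sum_{k\le2K}\langle F_k,\theta^{\otimes k}\rangle$ in $\theta\in\R^d$, with symmetric coefficients, modulo terms of degree above $2K$. They may be tensor-valued. The norm $|F|=\sum_k\sigma^k\|F_k\|$ is submultiplicative. We write $F_{\le K}$ and $F_{>K}$ for the parts of degree at most $K$ and above $K$. If $F$ depends on $x$, then $\|F\|_r$ is the $L^r(\mu)$ norm of $|F(x)|$. Every series that we exponentiate has zero constant term.

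\emph{Step 1: the conditional cumulants are nearly polynomial.}
Write $\pi_t=e^{tc+a+b}\mu\otimes\nu$, where $e^{-b(y)}=\int e^{tc(x,y)+a(x)}d\mu(x)$. Since $\|\nabla^2c\|_\op\le\delta$, the function $-b(y)+\delta|y|^2/2$ is convex. So for every $x$, the conditional law $\pi_t(\cdot|x)\propto e^{tc(x,\cdot)+b}\nu$ is $(1-2\delta)$-SLC, and in particular $\frac12$-SLC.

Let $\E_{x,\theta}$ denote expectation under its tilt by $e^{\theta^\top y}$. Let $\Lambda(x)$ be the series of $\log\E_{x,0}e^{\theta^\top Y}$, whose $\theta$-gradient is $\E_{x,\theta}Y$. Apply Lemma~\ref{lem:cond} to $Y-\E_{x,0}Y$, with parameter $(\theta,\delta x)$. By \eqref{eq:weak} we may take $\rho=2$, and we obtain
\begin{equation}\label{eq:cum}
\|\nabla_x^j\Lambda_k(x)\|\le j!\,\delta^j\,8^{j+k}\sqrt d\qquad(k\ge1,\ j+k\ge2).
\end{equation}
Let $\bar\Lambda=\mathsf T_K\Lambda$, formed with respect to $\mu$. It is a polynomial of degree at most $K$ in $x$. By \eqref{eq:taylor}, \eqref{eq:cum} and $d\le2^K$,
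\begin{equation}\label{eq:lambar}
\|\bar\Lambda-\Lambda\|_q\le\eta,\qquad\|\nabla_x(\bar\Lambda-\Lambda)\|_q\le\eta,\qquad|\Lambda_{>K}(x)|\le(16\sigma)^K .
\end{equation}

\emph{Step 2: the interaction is nearly polynomial.}
Let $\bar c$ be the Taylor polynomial of $c$ at $0$ of degree $K+1$. Under any coupling of $(\mu,\nu)$ or of $(\mu',\nu')$, (F2) gives $\|\omega^\top Z\|_r\le3r|\omega|$ for $r\ge2$. For $0\le l\le K+1$ and $j=K+2-l$, we have $\|\nabla^l(c-\bar c)(z)\|\le\int|\omega|^l|\omega^\top z|^j/j!\;d|\varsigma|$. Therefore, under any such coupling,
\begin{equation}\label{eq:cbar}
\|\nabla^l(c-\bar c)\|_q\le(9q)^{K+2}\int|\omega|^{K+2}d|\varsigma|\le2^K(9q\sqrt K\delta)^{K+2}\le\eta .
\end{equation}
Put $\varrho(x)=\sum_{l=1}^{K+1}\|\nabla^l(c-\bar c)\|_{L^2(\pi_t(\cdot|x))}$. Then $\|\varrho\|_q\le2K\eta$.

\emph{Step 3: the equations and their perturbation.}
For a polynomial $g(y)$ and a series $F$, put $[g]_F=e^{-F}g(\nabla_\theta)e^F$. This is well defined up to degree $2K-\deg g$. For $F=\Lambda(x)$, it is the series of $\E_{x,\theta}g$. Leibniz's rule gives
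\begin{equation}\label{eq:leibniz}
[g]_{\Lambda+G}-[g]_\Lambda=e^{-G}\sum_{l\ge1}\frac1{l!}\big\langle\nabla_\theta^le^G,[\nabla^lg]_\Lambda\big\rangle .
\end{equation}
Let $h=t\nabla_x\bar c(x,\cdot)$, and let $\Lambda_\nu$ be the cumulant series of $\nu$. Define
\begin{align*}
\Phi(x,F)&=\text{the terms of degrees $1,\dots,K$ of }[h]_F,\\
\Gamma(x,F)&=\text{the constant term of }[\bar c(x,\cdot)]_F,\\
\Psi(F)&=e^{-\Lambda_\nu}\,\E_\mu e^{F(X)} .
\end{align*}
Differentiating $\Lambda$ in $x$ gives the series of $t(\E_{x,\theta}-\E_{x,0})\nabla_xc$. By \eqref{eq:appell}, and because the second marginal of $\pi_t$ is $\nu$,
\begin{equation}\label{eq:true}
|\nabla_x\Lambda_{\le K}-\Phi(x,\Lambda)|\le\varrho(x),\qquad\Psi(\Lambda)=1,\qquad\E_\mu\Gamma(X,\Lambda)=\E_{\pi_t}\bar c .
\end{equation}
We claim that whenever $G=G(x)$ satisfies $\|G\|_q\le1/K$,
\begin{align}
\|\Phi(\cdot,\Lambda+G)-\Phi(\cdot,\Lambda)\|_2&\le\sigma\|G\|_2+CK\|G\|_q^2+\sigma^K,\label{eq:E1}\\
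|\Psi(\Lambda+G)-1-\E_\mu G|&\le8K\sigma\|G\|_2+CK\|G\|_q^2,\label{eq:E2}\\
\E_\mu|\Gamma(X,\Lambda+G)-\Gamma(X,\Lambda)|&\le3^K\big(\|G\|_2+CK\|G\|_q^2\big).\label{eq:E3}
\end{align}
Put $N=|G(x)|$ and $Q=4KN^2(1+N)^{4K-2}$. Powers of $G$ above the $2K$-th vanish, so
\begin{equation*}
|e^G-1|\le|e^{-G}|\,|e^G-1|\le N+Q,\qquad|e^G-1-G|\le Q .
\end{equation*}
H\"older's inequality gives $\|Q\|_4\le CK\|G\|_q^2$.

To prove \eqref{eq:E1}, let $S$ be a tensor with at least $l$ indices, and contract $l$ of them with the $y$-indices of $\nabla_y^lh$. By \eqref{eq:weak}, the result has norm at most $(l!\delta^l+\varrho(x))\|S\|$ in $L^2(\pi_t(\cdot|x))$. No factor depending on $d$ is lost here. By \eqref{eq:appell},
\begin{equation*}
|\langle S,[\nabla_y^lh]_\Lambda\rangle|\le2(l!\delta^l+\varrho)\|S\| .
\end{equation*}
Apply this to the coefficients of $\nabla_\theta^le^G$, and note that $|\nabla_\theta^le^G|\le(2K/\sigma)^l|e^G-1|$. Then \eqref{eq:leibniz} yields
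\begin{equation*}
|\Phi(x,\Lambda+G)-\Phi(x,\Lambda)|\le2\sum_{l=1}^K\Big(\frac{2K}\sigma\Big)^l(\delta^l+\varrho)(N+Q)\le(\sigma+\varrho_1)(N+Q),
\end{equation*}
where $\varrho_1=4(2K/\sigma)^K\varrho$. Since $\|\varrho_1\|_4\le\sigma^K$ and $\|N+Q\|_4\le1$, \eqref{eq:E1} follows.

For \eqref{eq:E2}, write
\begin{equation*}
\Psi(\Lambda+G)-1=\E_{\pi_t}\big[e^{\theta^\top Y-\Lambda_\nu}(e^{G(X)}-1)\big].
\end{equation*}
The coefficients of the first factor are $A_i(Y)/i!$, where the $A_i$ are the Appell polynomials of $\nu$. The term $i=0$ is within $\E Q$ of $\E G$. By conditioning on $Y$ and using \eqref{eq:appell}, the other terms have total norm at most
\begin{equation*}
\sum_{i\ge1}(2\sigma)^i\sum_k\sigma^k\|(e^G-1)_k\|_2\le8K\sigma\|N+Q\|_2 .
\end{equation*}

For \eqref{eq:E3}, the constant term of \eqref{eq:leibniz} is bounded by
\begin{equation*}
(N+Q)\sum_{l=1}^{K+1}\sigma^{-l}\|\E_{x,0}\nabla_y^l\bar c\| .
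\end{equation*}
We have $|\nabla c(z)|\le2^K+\delta|z|$, and $\|\nabla^lc\|\le\sqrt{2d}\,(l-1)!\,\delta^{l-1}$ for $l\ge2$. Together with \eqref{eq:cbar}, this shows that the sum has $L^2(\mu)$ norm at most $C2^K/\sigma\le3^K$.

\emph{Step 4: approximate solutions and local uniqueness.}
Define the residual
\begin{equation*}
\mathcal R(F)=\|\nabla_xF_{\le K}-\Phi(\cdot,F)\|_2+|\Psi(F)-1|+\|F_{>K}\|_2 .
\end{equation*}
By \eqref{eq:lambar}, \eqref{eq:true}, \eqref{eq:E1} and \eqref{eq:E2},
\begin{equation}\label{eq:res}
\mathcal R(\Lambda)\le(20\sigma)^K,\qquad\mathcal R(\bar\Lambda)\le(20\sigma)^K .
\end{equation}
Now let $F=\Lambda+G$ with $\|G\|_q\le1/K$. The Poincar\'e inequality, applied to each coefficient, gives
\begin{equation*}
\|G\|_2\le\|G_{>K}\|_2+|\E G|+K\|\nabla_xG_{\le K}\|_2 .
\end{equation*}
Bound the first term by $\mathcal R(F)+\mathcal R(\Lambda)$, the second by \eqref{eq:E2} and the third by \eqref{eq:E1}. The terms linear in $\|G\|_2$ have total coefficient $9K\sigma<1/2$ and can be moved to the left. Hence
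\begin{equation}\label{eq:stab}
\|G\|_2\le CK\big(\mathcal R(F)+(20\sigma)^K\big)+CK^2\|G\|_q^2 .
\end{equation}

\emph{Step 5: transfer and continuation.}
Let $\bar\Lambda'$ be the polynomial of Step 1 built from $\pi'_t$. By \eqref{eq:res}, its residual with respect to $(\mu',\nu')$ is at most $(20\sigma)^K$. The maps $\Phi$ and $\Gamma$ do not depend on the marginals.

The absolute values of the monomial coefficients of $\bar\Lambda'$ and of $\bar c$ sum to at most $(Kd)^{CK}\le e^{CK^2}$. Consider the following polynomials in $x$: the squared norms of the coefficients of $\nabla_x\bar\Lambda'_{\le K}-\Phi(x,\bar\Lambda')$ and of $\bar\Lambda'$, the entries of $e^{\bar\Lambda'}$, and $\Gamma(x,\bar\Lambda')$. Each has degree at most $4K^2$ and coefficient sum at most $e^{CK^3}$. So their means under $\mu$ and $\mu'$ are at most $e^{CK^3}$ in size and differ by at most $e^{CK^3-K^4}$. The same bounds hold for the coefficients of $e^{-\Lambda_\nu}$ and $e^{-\Lambda_{\nu'}}$, and of $\Lambda_\nu$ and $\Lambda_{\nu'}$, which are polynomials in the moments. Comparing coefficient by coefficient, we obtain, now with respect to $(\mu,\nu)$,
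\begin{equation*}
\mathcal R(\bar\Lambda')\le3K(20\sigma)^K .
\end{equation*}

Put $D(t)=\|\bar\Lambda'-\bar\Lambda\|_2$ and $G=\bar\Lambda'-\Lambda$. By (F3) and \eqref{eq:lambar}, $\|G\|_q\le K^{2K}D(t)+\eta$. If $D(t)\le K^{-6K}$, then \eqref{eq:stab} applies and gives
\begin{equation*}
D(t)\le\eta+CK^2(20\sigma)^K+CK^2\big(K^{4K}D(t)^2+\eta^2\big)\le K^{-9K}+\tfrac12D(t).
\end{equation*}
So $D$ takes no value in the interval $(2K^{-9K},K^{-6K}]$. At $t=0$ we have $\bar\Lambda=\Lambda_\nu$ and $\bar\Lambda'=\Lambda_{\nu'}$, so $D(0)\le K^{-9K}$.

The function $D$ is continuous. Indeed, the symmetrized Kullback--Leibler divergence between $\pi_t$ and $\pi_s$ equals $(t-s)(\E_{\pi_t}c-\E_{\pi_s}c)$, so $t\mapsto\pi_t$ is continuous in total variation. The marginals are fixed and have moments of all orders. Hence conditional means of functions of polynomial growth are continuous in $t$ in every $L^r(\mu)$, $r<\infty$. The coefficients $\E\nabla_x^j\Lambda_k$ that define $\bar\Lambda$ are means of polynomials in $t$ and in such conditional means. The same holds for $\bar\Lambda'$. We conclude that $D(t)\le2K^{-9K}$ for all $t\in[0,1]$.

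\emph{Step 6: conclusion.}
By \eqref{eq:true} and \eqref{eq:E3}, $\E_\mu\Gamma(X,\bar\Lambda')$ is within $K^{-8K}$ of $\E_{\pi_t}\bar c$. By their primed versions and \eqref{eq:lambar}, $\E_{\mu'}\Gamma(X,\bar\Lambda')$ is within $K^{-8K}$ of $\E_{\pi'_t}\bar c$. These two means were compared in Step 5. Together with \eqref{eq:cbar}, this proves \eqref{eq:goal}.

The function $t\mapsto W_{tc}(\mu,\nu)$ is convex, vanishes at $0$ and has subgradient $\E_{\pi_t}c$. Integrating \eqref{eq:goal} gives $|W_c(\mu,\nu)-W_c(\mu',\nu')|\le K^{-7K}$. Also $|\E_\pi c-\E_{\pi'}c|\le3\eta$, by \eqref{eq:cbar} and the hypothesis on the moments. By \eqref{eq:var},
\begin{equation*}
I(\pi')\ge\E_{\pi'}c-W_c(\mu',\nu')\ge\E_\pi c-W_c(\mu,\nu)-K^{-K}=I(\pi)-K^{-K}.
\end{equation*}
Exchanging $\pi$ and $\pi'$ completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:main}}
Subtract one sample from all the others. With probability at least $0.99$, the translated law has $|\E Z|\le20\sqrt d$. We condition on this event and treat the two terms of \eqref{eq:split} separately.

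\emph{The integral.} Each of the three mmse functions is nonincreasing in $t$ and at most $2d$. So a Riemann sum with step at most $\varepsilon/(100d)$ has error at most $\varepsilon/10$. At each grid point, apply Lemma~\ref{lem:reg} to each relevant coordinate $T$, and estimate $\E(T-\hat F(\Theta))^2$ from $\exp(K^C)$ fresh samples. This quantity exceeds $\mmse(T|\Theta)$ by the squared error of $\hat F$. The resulting estimate of the integral term has error at most $\varepsilon/4$ with probability at least $0.99$.

\emph{The conditional MI.} Let $\pi^u$ be the law of $\lambda Z$ given $U=u$. Its density is proportional to $p(z/\lambda)e^{-|u-z|^2/2}$. So it is $1$-SLC and has the interaction $c(z/\lambda)$. This interaction is weak, by Lemma~\ref{lem:spec} and $\lambda=K^3/\delta$. Thus $\pi^u\in\mathcal W$, and $I(X;Y|U)=\E I(\pi^U)$. By \eqref{eq:size}, both $I(\pi^u)$ and $\iota(u)$ lie in $[0,d]$. The function $\iota$ is measurable, since it is upper semicontinuous in the estimated moments.

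There are at most $e^{CK^3}$ moments to estimate. By Lemma~\ref{lem:reg} and Markov's inequality, the following two statements hold except with probability $4^{-K}$ over $U$ and the samples. All estimated moments have error less than $e^{-2K^4}$, and the mean of $\pi^U$ has length at most $16^K$.

On this event $\pi^U$ is admissible in the definition of $\iota(U)$. Let $\pi'$ be any admissible law, and translate both laws so that $\pi^U$ has mean zero. The translated laws have means of length at most $1$, and their moments differ by at most $2e^{-2K^4}(1+16^K)^{4K^2}\le e^{-K^4}$. Theorem~\ref{th:rigid} gives $|\iota(U)-I(\pi^U)|\le K^{-K}$. Hence
\begin{equation*}
\E|\iota(U)-I(\pi^U)|\le K^{-K}+4^{-K}d\le\varepsilon/1000 .
\end{equation*}
Averaging $\iota$ over $4^K$ fresh samples estimates $I(X;Y|U)$ within $\varepsilon/4$ with probability at least $0.99$.

The sum of the two estimates is therefore within $\varepsilon/2$ of $I(P)$ with probability at least $0.9$. Take the median of $CK$ independent repetitions, and clip it to $[0,2\kappa d]$. By Hoeffding's inequality and \eqref{eq:size}, its mean squared error is at most $\varepsilon^2$. The total number of samples is $\exp(K^C)$.\hfill\IEEEQED

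\section{Proof of Theorem~\ref{th:lower}}
In each case we construct two priors that are supported on the class with probability $1-o(1)$. The two laws of the sample will be $o(1)$ apart in total variation, while the target values are separated by at least $1/2-o(1)$ with probability $1-o(1)$. An estimator with root mean square error $1/10$ would give a test with both error probabilities at most $0.16+o(1)$, which is impossible. All limits are as $d\to\infty$, and limits of random quantities are in probability.

\begin{lemma}\label{lem:tilt}
Let $H$ be a continuous Gaussian field with covariance $k$, and put $m(z)=\log\E e^{H(z)}$. Suppose that for independent $Z,Z'\sim P_0$, both $\E e^{6|m(Z)|}$ and $\E e^{6|k(Z,Z')|}$ are at most $1+\eta^2$, where $\eta\to0$. Put $S=\int e^HdP_0$ and $P_H=e^HP_0/S$. Then:
\begin{enumerate}
\item $S\to1$, and $\E(\int ge^HdP_0)^2\le\eta\|g\|_{L^2(P_0)}^2$ for every fixed $g$ of mean zero;
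\item for $n\le\eta^{-1/8}$, the total variation distance between $\E P_H^n$ and $P_0^n$ tends to $0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\E e^{H(z)+H(z')}=e^a$, where $a=m(z)+m(z')+k(z,z')$. Since $(e^{|a|}-1)^2\le e^{2|a|}-1$, convexity gives $\|e^a-1\|_2\le\eta$. Likewise $\|e^m-1\|_2\le\eta$. Hence $\E(S-1)^2\le3\eta$, and the bound for $g$ follows from the Cauchy--Schwarz inequality.

The event $\mathcal G=\{|S-1|\le\eta^{1/4}\}$ has probability $1-o(1)$. Call a sample typical if $|m(z_i)|\le\eta$ and $|k(z_i,z_j)|\le\eta$ for all $i\ne j$. Each condition fails with probability at most $\eta$ under $P_0^n$. By the $L^2$ bounds above, it fails with probability at most $8\eta$ under $\E[1_{\mathcal G}P_H^n]$. So this measure gives mass $1-o(1)$ to the typical samples. On them, its density with respect to $P_0^n$ is at most $(1-\eta^{1/4})^{-n}e^{n^2\eta}=1+o(1)$.
\end{IEEEproof}

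We use the feature maps $\varphi(x)=x/\sqrt{d+|x|^2}$ and $\tilde\varphi(z)=(z,\sqrt d)/\sqrt{d+|z|^2}$. Along unit directions, their first and second derivatives have length at most $d^{-1/2}$ and $C/d$. Let $G_l$ be a tensor of order $l$ with independent standard Gaussian entries. A union bound over $1/(2l)$-nets of the sphere shows that its norm as a multilinear form is at most $Cl\sqrt d$, with probability at least $1-e^{-d}$. On that event, for either feature map,
\begin{equation}\label{eq:hess}
\sup\|\nabla^2\langle G_l,\varphi^{\otimes l}\rangle\|_\op\le Cl^3/\sqrt d .
\end{equation}

\emph{Proof of (a).} Let $P_0\propto e^{c_0(z)-|z|^2}$, with $\beta\le1/8$. Then $c_0\in\mathcal C(d,1)$ and $\|\nabla^2c_0\|_\op\le\beta$. Put $r(x,y)=\varphi(x)^\top\varphi(y)$. The coordinate pairs are independent under $P_0$. So by Bernstein's inequality, except with probability $e^{-\Omega(\sqrt d)}$, the overlap $r$ is within $d^{-1/4}$ of the following values:
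\begin{itemize}
\item $0$, for two independent arguments;
\item $r_0=\E X_1Y_1/(1+\E X_1^2)$, for the pair $(X,Y)$;
\item $r_1=\E(\E[Y_1|X_1])^2/(1+\E X_1^2)$, for two copies $Y,Y'$ that are independent given $X$.
\end{itemize}
As $\beta\to0$, $r_0$ is positive and of order $\beta$, while $r_1=O(\beta^2)$. Fix $\beta$ so that $r_1\le r_0/20$.

Let $J$ be the largest integer with $(24/r_0^2)^J\le d^{1/4}$, so that $J$ is of order $\log d$. Define
\begin{equation*}
\xi(r)=\sum_{i=J}^{2J-1}\binom{2J-1}{i}\Big(\frac r{r_0}\Big)^i\Big(1-\frac r{r_0}\Big)^{2J-1-i}=\sum_l\xi_lr^l,
\qquad\xi_+(r)=\sum_l|\xi_l|r^l .
\end{equation*}
Both $|\xi(r)|$ and $|\xi_+(r)|$ are at most $(4v(1+v))^J$, where $v=|r|/r_0$. Also $1-\xi(r)=\xi(r_0-r)$. In particular $|\xi|$, $|\xi_+|$ and $|1-\xi|$ are at most $d^{1/4}$ on $[-1,1]$.

The two priors are indexed by $\tau\in\{0,1\}$. Put
\begin{equation*}
H_1(x)=\sum_l\sqrt{|\xi_l|}\,\langle G_l,\varphi(x)^{\otimes l}\rangle-\tfrac12\xi_+(|\varphi(x)|^2),
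\end{equation*}
with independent tensors $G_l$. Define $H_2(y)$ in the same way, using independent copies of the $G_l$ if $\tau=0$, and $\mathrm{sign}(\xi_l)G_l$ if $\tau=1$. Let $H(z)=H_1(x)+H_2(y)-\tau$. By \eqref{eq:hess}, the random part of $H$ has Hessian $O(J^4d^{-3/8})$ with probability $1-o(1)$. The deterministic part has Hessian $O(J^2d^{-3/4})$. On this event $P_H$ lies in $\mathcal P(d,d,1,1)$ and has interaction $c_0$.

We have $m(z)=\tau(\xi(r(x,y))-1)$. The covariance $k(Z,Z')$ is a sum of at most four values of $\xi$ or $\xi_+$ at overlaps of independent arguments. Both are at most $4(8d^{-1/4}/r_0)^J$ in size, except with probability $e^{-\Omega(\sqrt d)}$, and at most $4d^{1/4}$ always. So Lemma~\ref{lem:tilt} applies with $\eta=d^{-J/10}$. For $n\le d^{J/80}$, both laws of the sample are within $o(1)$ of $P_0^n$.

It remains to compare the MI. Let $\mu_0,\nu_0$ be the marginals of $P_0$, and let $\mu_H,\nu_H$ be those of $P_H$. Put $\tilde\mu=e^{H_1}\mu_0/S_1$ and $\tilde\nu=e^{H_2}\nu_0/S_2$, where the normalizers $S_1,S_2$ tend to $1$ by Lemma~\ref{lem:tilt}. The optimal critic $f_0^*$ of $P_0$ has variance $O(d)$, so the lemma also gives $\E_{P_H}f_0^*=I(P_0)+o(1)$. The log density of $P_H$ with respect to $\tilde\mu\otimes\tilde\nu$ is $f_0^*-\tau+\log(S_1S_2/S)$. Therefore
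\begin{equation*}
I(P_H)=I(P_0)-\tau-\mathrm{KL}(\mu_H\|\tilde\mu)-\mathrm{KL}(\nu_H\|\tilde\nu)+o(1).
\end{equation*}
For $\tau=1$, this is at most $I(P_0)-1+o(1)$. For $\tau=0$, we have $d\mu_H/d\tilde\mu=gS_1/S$, where $g(x)=\E_{P_0}[e^{H_2(Y)}|X=x]$. Since $H_1$ and $H_2$ are independent,
\begin{equation*}
\E\int(g-1)^2e^{H_1}d\mu_0=\E e^{\xi_+(r(Y,Y'))}-1\le e^{0.44^J}-1+o(1)\to0 .
\end{equation*}
So $\chi^2(\mu_H\|\tilde\mu)\to0$, and likewise for $\nu_H$. Hence $I(P_H)=I(P_0)+o(1)$ when $\tau=0$.

\emph{Proof of (b).} Let $P_0=\mathcal N(0,\frac12\mathrm{Id})$ on $\R^{2d}$, which has MI zero. Put $J=\lfloor d^{1/7}\rfloor$, $h=\langle G_J,\tilde\varphi^{\otimes J}\rangle$ and $H=h-\frac12$. By \eqref{eq:hess}, $P_H$ lies in the class with probability $1-o(1)$. Here $m=0$ and $k(z,z')=(\tilde\varphi(z)^\top\tilde\varphi(z'))^J$.

The inner product concentrates at $1/2$ for independent $Z,Z'$. It concentrates at $3/4$ when they share the block $X$ or the block $Y$. In both cases $|k|\le0.8^J$, except with probability $e^{-\Omega(d)}$, and $|k|\le1$ always. So Lemma~\ref{lem:tilt} applies with $\eta=0.95^J$. The estimate for a shared block shows that the marginals of $P_H$ converge to those of $P_0$ in $\chi^2$ divergence.

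The variable $\int he^HdP_0$ has mean $1$ and second moment $\E[e^k((1+k)^2+k)]\to1$. Hence $\mathrm{KL}(P_H\|P_0)\to\frac12$, and so $I(P_H)\to\frac12$. This proves (b).

By Lemma~\ref{lem:tilt}, $\E_{P_H}|Z|^2=\E_{P_0}|Z|^2+o(1)$. So the entropy of $P_H$ is smaller than that of $P_0$ by $\frac12+o(1)$. For the last claim of the theorem, use this construction for $2\lfloor d/2\rfloor$ coordinates of $X$. Let all other coordinates of $(X,Y)$ be independent standard Gaussians, so that the interaction is zero.

\emph{Proof of (c).} Define $\gamma_0>0$ by $e^{-4\gamma_0}=e^{-\beta}\cosh\beta$. Let $N$ be $\lceil e^{2\gamma_0d}\rceil$ under the first prior and three times this number under the second. Draw $s_1,\dots,s_N$ independently and uniformly from $\{\pm\pi/2\}^d$, and let
\begin{equation*}
P\propto\sum_{i,j}e^{c_0(s_i,s_j)}\delta_{(s_i,s_j)} .
\end{equation*}
The ratio of the mass with $i\ne j$ to the mass with $i=j$ has mean at most $Ne^{-4\gamma_0d}$. With probability $1-o(1)$, this ratio is at most $e^{-\gamma_0d}$ and the points are distinct. Continuity of entropy on alphabets of size at most $N^2$ then gives $I(P)=\log N+o(1)$.

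If $n\le e^{\gamma_0d/2}$, then with probability $1-o(1)$ every sample has $i=j$ and no index is repeated. Under either prior, the sample is therefore within $o(1)$ in total variation of $n$ independent pairs $(s,s)$ with $s$ uniform. The two values of the MI differ by $\log3+o(1)$.\hfill\IEEEQED

\end{document}
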